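# The size of the trial simulated by a continuous-time marginal structural model

Claude

*Autonomous unpublished manuscript*

**Abstract.** A continuous-time marginal structural model weights an observational study so that it mimics a randomized trial. We determine how many observed patients are needed to generate the treatment, censoring and event times of $n$ independent trial patients, up to a fixed total variation error and in the worst case. We assume known weights, a bounded event intensity and, after an event-free run-in period, an additive marginal hazard bounded away from zero. Suppose that both risk groups have probability bounded below, the weights have a bounded $p$th moment, $p>1$, and the marginal hazards lie in a sufficiently large $s$-Hölder ball. Then the number needed has exact order $n^\gamma$, where
$$\gamma=\max\Big\{1,\ \frac{p}{2(p-1)}+\min\Big(\frac12,\frac1{4s}\Big)\Big\}.$$
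With square-integrable weights, $m$ observed patients are thus worth only about $m^{\max\{2/3,\,4s/(4s+1)\}}$ trial patients. If the moment bound is replaced by Røysland's square-root condition on the intensities, they are worth about $m$ trial patients with the lower bound on the risk groups, and about $\sqrt m$ without it.

## 1. Introduction

Suppose that a registry holds the records of $m$ patients with some disease. Their doctors started treatment in view of each patient's health, so the treated and the untreated are not comparable. A colleague would have preferred a randomized trial, and asks us to turn the registry into a file of $n$ trial patients. She does not say what she will do with the file. Every analysis should therefore behave as it would in a real trial. How large can $n$ be?

Marginal structural models [12] remove the confounding by weighting. Røysland [13] showed that in continuous time the weight is the likelihood ratio $R$ between a randomized trial measure and the observational measure. His Theorem 2 gives a square-root condition on the intensities under which $R$ exists and is square-integrable. His Theorem 3 shows that additive hazard regression weighted by $R$ is consistent for the cumulative hazards of the trial. He describes the weighting as a simulation of the trial. Our colleague is asking how far these results can be strengthened, from one estimator to the trial itself.

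One would expect the answer to be proportional to the effective sample size $m/E[R^2]$ of importance sampling [7]. We will show that this is false. Assume known weights, an event-free run-in period, a bounded event intensity, and an additive model whose hazards and risk groups are bounded away from zero. If the variance of $R$ is bounded and the marginal hazards have Hölder smoothness $s$, then in the worst case the largest possible trial has size
$$n\asymp m^{2/3}\quad(s\le 1/2),\qquad n\asymp m^{4s/(4s+1)}\quad(s\ge 1/2).$$
This holds for every positive bound on the variance, however small. With a bounded $p$th moment, $n$ can be proportional to $m$ exactly when $1/(p-1)+1/(2s)\le1$. We will also find the order of $n$ under the square-root condition itself.

Later work on continuous-time models has dealt with estimated and uniformly bounded weights [14], efficient estimation of means [16] and identification [15]. It does not compare the two studies as experiments. Nor does the sample size theory of importance sampling [5], which concerns averages. The closest result is that of Block and Polyanskiy [3] on approximate rejection sampling, where the output is selected from the observations. With square-integrable weights, that method needs $m\asymp n^2$. Another method is to estimate the hazards to within $n^{-1/2}$ and sample from the fit. At the usual nonparametric rate this needs $m\asymp n^{1+1/(2s)}$. The optimal ratio $m/n$ turns out to be the square root of the better of these two ratios.

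Our criterion is Le Cam's deficiency [8]. It underlies the asymptotic equivalence theory of [10, 11] and the work on sample amplification [1], where input and output have the same distribution. The idea of bounding a deficiency by guessing many small features at once comes from Brown and Zhang [4] and Ray and Schmidt-Hieber [11]. For the upper bound we will thin a Poisson process with probabilities outside $[0,1]$. The identity behind this is that of the Poisson estimator [2]. Signed kernels have been used for reductions between other models by Lou, Bresler and Pananjady [9].

## 2. Patients, trials and simulators

We first fix the model, which is that of [13], and say what it means to simulate a trial.

### 2.1. The observed patient

Time runs through $[-1,1]$. The treatment, censoring and event processes $A$, $C$ and $D$ start at zero and jump at most once. The covariate process $L$ has a baseline value $L_0$ and changes at the jumps of a multivariate counting process. There are no common jumps, and everything is stopped at the event or at censoring. Under the observational measure $P$, the intensities of $A,C,D$ with respect to the full history are $\lambda^A,\lambda^C,\lambda^D$.

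Nobody is treated initially, so the treated risk group cannot be bounded below from the start. We therefore let $[-1,0]$ be a *run-in period*, in which treatment can begin but no events occur.

### 2.2. The trial

The randomized trial measure $\tilde P\ll P$ keeps the law of $L_0$ and the intensities of $L$ and $D$. It gives $A$ and $C$ the stabilized intensities $\tilde\lambda^A$ and $\tilde\lambda^C$ of [13]. Until stopping, these are the $P$-intensities with respect to the histories of $(A,D)$ and $(A,C,D)$, respectively. The likelihood ratio process is
$$R_t=\prod_{X\in\{A,C\}}\ \prod_{u\le t}\Big(\frac{\tilde\lambda^X_u}{\lambda^X_u}\Big)^{\Delta X_u}\exp\Big(\int_{-1}^t(\lambda^X_u-\tilde\lambda^X_u)\,du\Big).\tag{2.1}$$
We call the four functionals $\lambda^A,\lambda^C,\tilde\lambda^A,\tilde\lambda^C$ the *strategies*. Expectations under $P$ and $\tilde P$ are written $E$ and $\tilde E$.

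A *trial record* is the path of $(A,C,D)$, and $\mathcal H_t$ denotes its history. For $a\in\{0,1\}$, let $Y^a_t$ indicate that the patient is at risk at $t$ with $A_{t-}=a$. Put $y_a(t)=\tilde E[Y^a_t]$.

### 2.3. Assumptions

For $s>0$, let $r=\lceil s\rceil-1$. The Hölder norm $\|f\|_{(s)}$ on $[0,1]$ is the sum of the supremum norms of $f,\dots,f^{(r)}$ and the $(s-r)$-Hölder constant of $f^{(r)}$. For $s=0$ we use the supremum norm, with $r=0$ and $1/s=\infty$.

Fix $s\ge0$, $p>1$, $V>1$, $\theta>0$ and $G\ge G_0(s)$. Here $G_0(s)$ only needs to be large enough to accommodate the examples below. We will use the following conditions.

**(A1) Additive model.** We have $\lambda^D=0$ on $[-1,0]$ and $\lambda^D\le G$. On $[0,1]$, the $\tilde P$-intensity of $D$ with respect to $\mathcal H_t$ is $Y^0_t\alpha_0(t)+Y^1_t\alpha_1(t)$, where $\alpha_a\ge1/G$ and $\|\alpha_a\|_{(s)}\le G$.

**(A2) Uniform positivity.** $y_a(t)\ge1/G$ for $a=0,1$ and $t\in[0,1]$.

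**(A3) Moment bound.** $E[R_1^p]\le V$.

**(A4) Square-root condition.** $|\tilde\lambda^X-\lambda^X|\le\theta\sqrt{\lambda^X}$ for $X=A,C$.

In the notation of [13], $\alpha_0=\beta^0$ and $\alpha_1=\beta^0+\beta^1$. Condition (A4) is the hypothesis of Theorem 2 there, and (A3) with $p=2$ corresponds to its conclusion.

### 2.4. Simulators

**Definition 1.** A *simulator* is a Markov kernel from $m$ independent observed patients, with their covariates and weight processes, to $n$ trial records. It may depend on the strategies and the fixed constants. Its *error* over a class of models is the supremum of the total variation distance between the law of its output and the law of $n$ independent trial records under $\tilde P$. For $0<\epsilon<1$, we let $m(n,\epsilon)$ be the least $m$ for which some simulator has error at most $\epsilon$.

Any analysis with a loss in $[0,1]$ then has the same risk, to within $\epsilon$, on the simulated trial as on a real one.

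We write $x\lesssim y$ if $x$ is at most $y$ times a factor that depends only on the fixed constants. The Hellinger distance is given by $h^2(P_1,P_2)=\int(\sqrt{dP_1}-\sqrt{dP_2})^2$. It satisfies $h^2/2\le\mathrm{TV}\le h$, and $h^2$ is subadditive over products. For Poisson processes on $[0,1]$ with intensities $nf$ and $n\alpha_a$,
$$h^2\le n\int_0^1(\sqrt f-\sqrt{\alpha_a})^2\,dt\le nG\|f-\alpha_a\|_2^2.\tag{2.2}$$
Finally, we put
$$\gamma_0=\frac p{2(p-1)}+\min\Big(\frac12,\frac1{4s}\Big),\qquad\gamma=\max(1,\gamma_0).$$

## 3. Trials that cannot be simulated

The simplest obstacle is a set of models that the trial can tell apart and the observational study cannot.

**Lemma 1.** *Consider $J$ models with the same strategies. Suppose that there are disjoint events $E_1,\dots,E_J$ such that the trial of size $n$ falls in $E_j$ with probability at least $1-\eta$ under model $j$. Suppose also that $\mathrm{TV}(P_j^{\otimes m},P_1^{\otimes m})\le\eta$ for all $j$. Then every simulator has error at least $1-2\eta-1/J$.*

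**Proof.** Under model 1, the output falls in some $E_j$ with probability at most $1/J$. Under model $j$, it falls in this $E_j$ with probability at most $1/J+\eta$. ∎

The main obstacle is of another kind. The trial may know a little about each of many features, while the observational study knows much about a few and nothing about the rest.

**Theorem 1.** *For the class defined by (A1), (A2) and (A3), and every $0<\epsilon<1$, there is a $c>0$ such that $m(n,\epsilon)\ge cn^\gamma$ for all large $n$.*

**Proof.** In our examples there is no censoring, and treatment starts only during the run-in period. The letter $\kappa$ denotes a large constant, chosen before $n$ tends to infinity.

*The linear bound.* Choose $J$ and $\eta$ with $1-2\eta-1/J>\epsilon$. Take no covariates, treatment rate 1, and constant event hazard $1+j\kappa/\sqrt n$ in model $j$. Then $R=1$, and (A1)–(A4) hold for large $n$. The survival probabilities differ by $\gtrsim\kappa/\sqrt n$. By Chebyshev's inequality, the fraction of survivors in the trial identifies $j$ with probability at least $1-\eta$ when $\kappa$ is large. The observational samples are at Hellinger distance $\lesssim J\kappa\sqrt{m/n}$ from each other. Lemma 1 gives $m(n,\epsilon)\ge cn$.

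*A rare group that is nearly always treated.* Define $\delta$, $M$ and $K$ by
$$\delta=\frac\kappa{\sqrt n},\qquad\delta M^{p-1}=\frac{V-1}2,\qquad K=\big\lfloor\min(n,\delta^{-1/s})\big\rfloor.$$
Let $L_0=1$ with probability $\delta$, and $L_0=0$ otherwise. The treatment rate is $\log M$ if $L_0=1$, and 1 if $L_0=0$. Under $\tilde P$, the treatment time keeps its marginal law and is independent of $L_0$. The probability of remaining untreated is $\omega=(1-\delta)/e+\delta/M$, which lies in $[1/3,1/2]$ for large $n$.

Let $f_0$ and $f_1$ be the conditional densities of the treatment time given $L_0$, including the atom at "never". We have $f_1/f_0\le\log M$, $f_0/f_1\le M$ and $R_1=((1-\delta)f_0+\delta f_1)/f_{L_0}$. Hence
$$E[R_1^p]=\tilde E[R_1^{p-1}]\le(1+\delta\log M)^{p-1}+\delta M^{p-1}\le V$$
for large $n$, which is (A3).

Fix a smooth function $\varphi$ supported in $(0,1)$, with $|\varphi|\le1/4$, $\varphi(1-t)=-\varphi(t)$ and $c_\varphi:=2\int_0^{1/2}\varphi>0$. Divide $[0,1]$ into $K$ equal cells. For $\xi\in\{-1,1\}^K$, put
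$$g_\xi(t)=\sum_{j=1}^K\xi_j\,\varphi(Kt-j+1).$$
The event time of an untreated patient with $L_0=1$ has density $1/2+g_\xi$ on $[0,1]$. For all other patients the density is $1/2$. Everybody survives with probability $1/2$, so $\lambda^D\le3/2$ and $y_a\ge1/6$. The additive model holds with
$$\alpha_0(t)=\frac{1/2+\delta g_\xi(t)}{1-t/2-\delta\int_0^tg_\xi},\qquad\alpha_1(t)=\frac1{2-t}.$$
The denominators are at least $1/2$, both hazards are at least $1/4$, and $\|\delta g_\xi\|_{(s)}$ is at most a constant times $\delta K^s\le1$. So (A1) and (A2) hold. The strategies do not depend on $\xi$.

*The real trial.* Let $X_j$ be the number of events among the untreated in the left half of cell $j$, minus the number in the right half. Put
$$u=\sqrt{K/n}\le1,\qquad U=\frac1{\sqrt K}\sum_{j=1}^K\xi_j\sin(uX_j).$$
We have $\tilde E[e^{iuX_j}]=\phi_j^n$, where
$$\phi_j=1-\frac\omega{2K}(1-\cos u)+i\,\xi_j\frac{\omega\delta c_\varphi}K\sin u.$$
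The real part lies in $[1-1/(4n),1]$, so $|\phi_j|^n\ge3/4$. Moreover, $\delta u/K=\kappa/(n\sqrt K)$. Thus $\xi_jn\arg\phi_j$ lies between two positive multiples of $\kappa/\sqrt K$, which tends to zero. Taking imaginary parts gives $\tilde E[U]\ge c_1\kappa$, where $c_1>0$ depends only on $\varphi$.

Changing one patient changes $U$ by at most $2/\sqrt n$. The Efron–Stein inequality gives $\operatorname{Var}U\le2$. For every $\xi$, therefore,
$$\tilde P^{\otimes n}(U\ge c_1\kappa/2)\ge1-\frac8{(c_1\kappa)^2}.\tag{3.1}$$

*A simulated trial.* Suppose that $m\le M\sqrt K/\delta$, and let $\xi$ be uniformly distributed. Let $\mathcal J$ be the set of cells that contain the event of an observed untreated patient with $L_0=1$. Then $E|\mathcal J|\le m\delta/M\le\sqrt K$.

The likelihood of the observations involves $\xi_j$ only for $j\in\mathcal J$. Given the observations and the output of the simulator, the remaining signs are thus still independent and uniform. If $U$ is computed from the output, their contribution has second moment at most 1. It follows that
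$$E|U|\le\frac{E|\mathcal J|}{\sqrt K}+1\le2.$$
So for some $\xi$, the simulated probability of $\{U\ge c_1\kappa/2\}$ is at most $4/(c_1\kappa)$. By (3.1), the error exceeds $\epsilon$ if $\kappa$ is large enough. For this $\kappa$ we have $M\sqrt K/\delta\ge cn^{\gamma_0}$ with some $c>0$. ∎

**Remark 1.** The strategies above change with $n$. A single choice gives the bound $cn^{\gamma_0}(\log n)^{-2/(p-1)}$. Use rare groups $k\ge k_0$ with probabilities $\delta_k=2^{-k}$ and treatment rates $\log M_k$, where $\delta_kM_k^{p-1}=k^{-2}$. The same computation gives
$$E[R_1^p]\le\Big(1+\sum_{k\ge k_0}\delta_k\log M_k\Big)^{p-1}\Big(1+\sum_{k\ge k_0}k^{-2}\Big),$$
which is at most $V$ for large $k_0$. One then perturbs the group with $\kappa\le\delta_k\sqrt n<2\kappa$.

## 4. Thinning with signed probabilities

Consider a Poisson process of marks $w_i$ with finite intensity measure $\nu$. If the marks lie in $[0,1]$ and we keep point $i$ with probability $w_i$, then the number kept has the Poisson law $\mathrm{Po}_\mu$ with mean $\mu=\int w\,d\nu$. Given the marks, its generating function is
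$$F(z)=\prod_i\big(1+w_i(z-1)\big)=\sum_{k\ge0}q(k)z^k.$$
The identity $E[F(z)]=e^{\mu(z-1)}$ remains true for arbitrary bounded real marks, but $q$ is then a signed measure. We first show that it can still be very nearly a probability.

In this section $\Gamma\ge1$ is fixed and $\tau$ is large. We write
$$\ell=\log\tau,\qquad b=\sqrt\tau/\ell^7,$$
and $c>0$ denotes constants that do not depend on $\tau$.

**Lemma 2.** *Let finitely many $w_i\in[-b,b]$ be given, and put $S=\sum w_i$ and $W=\sum w_i^2$. Suppose that $\tau/\Gamma\le S\le\Gamma\tau$ and $W\le S/2$. If $\tau$ is large enough, depending only on $\Gamma$, then $q(k)>0$ whenever $|k-S|\le\ell\sqrt\tau$, and*
$$\sum_{|k-S|>\ell\sqrt\tau}|q(k)|\le e^{-c\ell^2}.$$

**Proof.** For real $w$ we have $|1+w(z-1)|^2=1+2w\operatorname{Re}(z-1)+w^2|z-1|^2$. Since $1+x\le e^x$, it follows for $|u|\le1$ and $|t|\le\pi$ that
$$\begin{aligned}|F(e^{u+it})|&\le\exp\Big\{S(e^u-1)+\tfrac W2(e^u-1)^2-e^u(S-W)(1-\cos t)\Big\}\\&\le\exp\{Su+2Su^2-St^2/27\}.\end{aligned}\tag{4.1}$$
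Cauchy's formula gives
$$q(k)=\frac1{2\pi}\int_{-\pi}^\pi F(e^{u+it})\,e^{-k(u+it)}\,dt,\tag{4.2}$$
so $|q(k)|\le\exp\{2Su^2-(k-S)u\}$. Take $u=\pm\ell\sqrt\tau/(4S)$ and sum two geometric series. The sum in the statement is then $\lesssim\sqrt\tau\,e^{-\ell^2/(8\Gamma)}$, which proves the second claim.

Now let $|k-S|\le\ell\sqrt\tau$. Put $\sigma^2=S-W$, $u=(k-S)/\sigma^2$ and $t_0=\ell^2/\sqrt\tau$. Note that $u=O(\ell/\sqrt\tau)$. For $|t|\le t_0$, write $\zeta=u+it$ and $x=e^\zeta-1$. Then $|w_ix|=O(\ell^{-5})$, and
$$\sum_i\log(1+w_ix)=Sx-\tfrac W2x^2+O(bW|x|^3)=S\zeta+\tfrac{\sigma^2}2\zeta^2+O(b\tau t_0^3).$$
Since $b\tau t_0^3=1/\ell$, the integrand in (4.2) equals
$$\exp\{-\sigma^2(u^2+t^2)/2+O(1/\ell)\}.$$
The real part of the integral over $|t|\le t_0$ is therefore $\gtrsim\tau^{-1/2}e^{-\sigma^2u^2/2}\ge e^{-O(\ell^2)}$. By (4.1), the rest of the integral has modulus at most $\exp\{O(\ell^2)-\ell^4/(27\Gamma)\}$. Hence $q(k)>0$. ∎

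Marks larger than $b$ will be rare, and we can hide them in an artificial Poisson variable. It is essential that their cost $\rho$ appears squared in the next bound.

**Theorem 2.** *Fix $p>1$ and $\Gamma\ge1$. For all large $\tau$ there is a Markov kernel, depending only on $\tau$ and $\Gamma$, with the following property. Let $\nu$ be a finite measure on $\mathbb R$ such that*

1. *$\mu:=\int w\,d\nu$ lies in $[\tau/\Gamma,\Gamma\tau]$;*
2. *$\int_{|w|\le\sqrt\tau}w^2\,d\nu\le\mu/10$;*
3. *$\rho:=\tau^{-p/2}\int|w|^p\,d\nu\le\ell^{-14p}$.*

*Then the kernel turns a Poisson process with intensity $\nu$ into a non-negative integer whose law $\mathcal L$ satisfies*
$$h^2(\mathcal L,\mathrm{Po}_\mu)\lesssim\rho^2+e^{-c\ell^2}.$$

**Proof.** Call a mark *large* if $|w|>b$, and *small* otherwise. Put
$$\mu_0=\frac\tau{4\Gamma},\qquad\mu_1=\int_{|w|>b}w\,d\nu,\qquad\mu_2=\mu-\mu_0-\mu_1.$$
By condition 3,
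$$\nu(|w|>b)\le\rho\ell^{7p}\le1,\qquad|\mu_1|\le\rho\ell^{7(p-1)}\sqrt\tau\le\sqrt{\rho\tau}.$$
In particular, $|\mu_1|<\mu_0$ and $\mu/2\le\mu_2\le\mu$ for large $\tau$. We will approximate $\mathrm{Po}_{\mu_0+\mu_1}$ from the large marks and $\mathrm{Po}_{\mu_2}$ from the small ones. The two outputs are independent, and the kernel returns their sum.

*Large marks.* Norms in this step are those of $L^2(\mathrm{Po}_{\mu_0})$. The function $\chi(k)=(k-\mu_0)/\sqrt{\mu_0}$ has mean zero and norm one, and each of its moments is bounded uniformly in $\tau$.

Let $\Sigma$ be the sum of the large marks, and put $g=\Sigma\chi/\sqrt{\mu_0}$. Let $\bar g$ be $g$ clipped to $[-1/4,1/4]$. We draw the output from the density
$$f=1+\bar g-\int\bar g\,d\mathrm{Po}_{\mu_0}\ \ge\ 1/2$$
with respect to $\mathrm{Po}_{\mu_0}$. Since $g$ is centred and $|g-\bar g|\le4^{p-1}|g|^p$,
$$\|f-1-g\|\le\|\bar g-g\|\lesssim|\Sigma/\sqrt\tau|^p.$$
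The number $N$ of large marks is Poisson with mean at most 1, so $E[N^p]\lesssim E[N]$. Also $|\Sigma|^p\le N^{p-1}\sum|w_i|^p$, the sum being over the large marks. Conditioning on $N$ gives $E|\Sigma|^p\lesssim\int|w|^pd\nu$. The unconditional density $E[f]$ thus satisfies
$$\big\|E[f]-1-\mu_1\chi/\sqrt{\mu_0}\big\|\lesssim\rho.$$

The target density $f^*=d\mathrm{Po}_{\mu_0+\mu_1}/d\mathrm{Po}_{\mu_0}$ has squared norm $e^{\mu_1^2/\mu_0}$. Its inner products with $1$ and $\chi$ are $1$ and $\mu_1/\sqrt{\mu_0}$. Therefore
$$\big\|f^*-1-\mu_1\chi/\sqrt{\mu_0}\big\|^2=e^{\mu_1^2/\mu_0}-1-\mu_1^2/\mu_0\lesssim\rho^2.$$
As $E[f]\ge1/2$, the squared Hellinger error is at most $2\|E[f]-f^*\|^2\lesssim\rho^2$.

*Small marks.* Add to the small marks an independent $\mathrm{Po}_{\mu_0\tau}$ number of marks equal to $-1/\tau$. The result is a Poisson process on $[-b,b]$ whose intensity $\nu_2$ satisfies
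$$\int w\,d\nu_2=\mu_2,\qquad\int w^2d\nu_2\le\mu/10+1\le\mu_2/4.$$
Form $S$, $W$ and $q$ from these marks. Let $\mathcal G$ be the event that the hypotheses of Lemma 2 hold with $3\Gamma$ in place of $\Gamma$. It occurs if $|S-\mu_2|\le\mu_2/4$ and $W\le3\mu_2/8$. Bernstein's inequality for Poisson sums, applied to $w$ and to $w^2$, gives
$$P(\mathcal G^c)\le4e^{-c\tau/b^2}=4e^{-c\ell^{14}}.$$

On $\mathcal G$, let $\bar q$ be $q$ restricted to $|k-S|\le\ell\sqrt\tau$ and normalized. Off $\mathcal G$, let $\bar q$ be the point mass at zero. We draw the output from $\bar q$. Since $\sum_kq(k)=F(1)=1$, Lemma 2 shows that on $\mathcal G$ the sequence $\bar q$ is a probability with $\sum_k|\bar q(k)-q(k)|\le2e^{-c\ell^2}$.

We must also control $q$ off $\mathcal G$. The generating functional of the Poisson process gives $E[q(k)]=\mathrm{Po}_{\mu_2}(k)$ and
$$E|F(e^{it})|^2=\exp\Big\{-2(1-\cos t)\int(w-w^2)\,d\nu_2\Big\}\le1.$$
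By Parseval's identity, $E\sum_kq(k)^2\le1$. The Cauchy–Schwarz inequality now yields
$$\sum_{k\le2\mu_2}\big|E[\bar q(k)]-\mathrm{Po}_{\mu_2}(k)\big|\le2e^{-c\ell^2}+P(\mathcal G^c)+\sqrt{(2\mu_2+1)P(\mathcal G^c)}.$$
Both $E[\bar q]$ and $\mathrm{Po}_{\mu_2}$ are probabilities, and the latter has mass at most $e^{-c\tau}$ above $2\mu_2$. Their total variation distance, and hence their squared Hellinger distance, is $\lesssim e^{-c\ell^2}$. ∎

## 5. Existence of optimal simulators

We can now show that the exponent in Theorem 1 is the right one. Only the marginal hazards are assumed to be smooth. The intensities given the full history may depend on time and covariates in any measurable way.

**Theorem 3.** *For the class defined by (A1), (A2) and (A3), and every $0<\epsilon<1$, there is a $\kappa$ such that $m(n,\epsilon)\le\lceil\kappa n^\gamma\rceil$ for all large $n$. Consequently, $m(n,\epsilon)\asymp n^\gamma$.*

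**Proof.** Let $m=\lceil\kappa n^\gamma\rceil$ with $\kappa\ge1$. Implied constants do not depend on $\kappa$, and $o(1)$ refers to $n\to\infty$ with $\kappa$ fixed.

*Reduction to Poisson processes.* Suppose that we had independent Poisson processes with intensities $n\alpha_0$ and $n\alpha_1$. Assign each point to one of $n$ patients, uniformly and independently. For each patient, draw treatment and censoring from $\tilde\lambda^A$ and $\tilde\lambda^C$ as if no event occurred. Then let the event occur at the first of his points that comes from process $a$ at a time when $Y^a=1$.

These records are independent and have the $\mathcal H_t$-intensities of the trial. The intensities determine the law ([6], Theorem III.1.26). It is therefore enough to approximate the two Poisson processes.

*Splitting the sample.* Let $m'=\lfloor m/(4r+6)\rfloor$. We use a pilot sample of size $m'$ and $2(r+1)$ further samples of independent $\mathrm{Po}_{m'}$ sizes. These are indexed by $a\in\{0,1\}$ and $l\in\{0,\dots,r\}$. More than $m$ patients are needed with probability $o(1)$, which adds $o(1)$ to the error.

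*The risk groups.* We have $y_a(t)=E[R_{t-}Y^a_t]$ and $E[R_{t-}^p]\le V$. Put $\bar p=\min(p,2)$. Let $\hat y_a(t)$ be the pilot mean of $\min(R_{t-},m'^{1/\bar p})Y^a_t$, clipped to $[1/G,1]$. Before clipping, its squared bias and its variance are both $\lesssim m^{-2(\bar p-1)/\bar p}$, and clipping does not increase the error.

Define $\bar\alpha_a=\alpha_ay_a/\hat y_a$. Since $\gamma\ge\bar p/(2(\bar p-1))$,
$$nE\|\bar\alpha_a-\alpha_a\|_2^2\lesssim\kappa^{-2(\bar p-1)/\bar p}.$$
Given $\eta\in(0,1)$, we can thus take $\kappa$ so large that
$$n\|\bar\alpha_a-\alpha_a\|_2^2\le\eta,\qquad a=0,1,\tag{5.1}$$
with probability at least $1-\eta$. From now on we condition on a pilot sample that satisfies (5.1).

*The marked events.* In sample $(a,l)$, record the time $t$ of each event in treatment state $a$, together with $x=R_{t-}/\hat y_a(t)$. The points $(t,x)$ form a Poisson process with intensity $m'\nu_t(dx)\,dt$, where
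$$\int f\,d\nu_t=E\big[Y^a_t\lambda^D_t\,f(R_{t-}/\hat y_a(t))\big].$$
By (A1), $E[R_{t-}Y^a_t\lambda_t^D]=\tilde E[Y^a_t\lambda^D_t]=y_a(t)\alpha_a(t)$ for almost every $t$. Hence
$$\int x\,d\nu_t=\bar\alpha_a(t),\qquad\int x^v\,d\nu_t\lesssim1\quad(1\le v\le p).\tag{5.2}$$

*The case $s\le1/2$.* Put $M=m'/n$ and keep each point with probability $\min(1,x/M)$. The times kept form a Poisson process with intensity $n\alpha_a^*$, and (5.2) gives $0\le\bar\alpha_a-\alpha_a^*\lesssim M^{1-p}$. Here $\gamma=1+1/(2(p-1))$, so $nM^{2-2p}\lesssim\kappa^{2-2p}$. By (2.2) and (5.1), the squared Hellinger error is $\lesssim\eta+\kappa^{2-2p}$.

*The case $s>1/2$.* Put
$$K=\lceil\kappa n^{1/(2s)}\rceil,\qquad\tau=\frac n{(r+1)K}.$$
Both grow like positive powers of $n$. Let $u_0,\dots,u_r$ be the Bernstein polynomials of degree $r$ on $[0,1]$. They are non-negative, sum to one and have integral $1/(r+1)$. Let $\psi_0,\dots,\psi_r$ be the $L^2$-dual basis among polynomials of degree at most $r$. Then $\int\psi_l=1$.

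Divide $[0,1]$ into $K$ equal cells. Let $u_{jl}(t)=u_l(Kt-j+1)$ and $\psi_{jl}(t)=\psi_l(Kt-j+1)$ on cell $j$, and zero elsewhere. The orthogonal projection onto piecewise polynomials of degree at most $r$ is
$$\Pi f=\sum_{j,l}c_{jl}(f)\,u_{jl},\qquad c_{jl}(f)=K\int f\psi_{jl}\,dt.$$
Taylor's formula gives $\|\Pi\alpha_a-\alpha_a\|_2\lesssim K^{-s}$. Together with (5.1), this yields
$$n\|\Pi\bar\alpha_a-\alpha_a\|_2^2\lesssim\eta+\kappa^{-2s}.\tag{5.3}$$
Moreover, $c_{jl}(\alpha_a)=\alpha_a(j/K)+o(1)$ uniformly, and $|c_{jl}(\bar\alpha_a-\alpha_a)|\lesssim\sqrt{K/n}=o(1)$. So all $c_{jl}(\bar\alpha_a)$ lie in $[1/(2G),2G]$ for large $n$.

To get a Poisson process with intensity $n\Pi\bar\alpha_a$, we need independent Poisson counts with means $\tau c_{jl}(\bar\alpha_a)$. We then scatter that many points with density proportional to $u_{jl}$. To produce count $(a,j,l)$, take the points of sample $(a,l)$ in cell $j$, and give them the marks
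$$w=\frac{n}{(r+1)m'}\,x\,\psi_{jl}(t).$$
These Poisson processes are independent. By (5.2), each has an intensity $\nu$ with
$$\int w\,d\nu=\tau c_{jl}(\bar\alpha_a),\qquad\int|w|^v\,d\nu\lesssim(n/m)^{v-1}\tau\quad(1\le v\le p).$$

We check the conditions of Theorem 2 with $\Gamma=2G$. Condition 1 has been shown. Since $\gamma\ge\gamma_0$,
$$\rho\lesssim(n/m)^{p-1}\tau^{1-p/2}\lesssim K^{-1/2}\Big(\frac{n^{p/(2(p-1))}\sqrt K}m\Big)^{p-1}\lesssim\kappa^{-(p-1)/2}K^{-1/2}.$$
This gives condition 3 for large $n$. If $p\ge2$, the integral in condition 2 is $\lesssim\tau n/m\le\tau/\kappa$. If $p<2$, it is at most $\rho\tau$. So condition 2 holds for large $\kappa$ and $n$.

The total squared Hellinger error of the $2(r+1)K$ counts is therefore
$$\lesssim K\big(\kappa^{1-p}K^{-1}+e^{-c(\log\tau)^2}\big)=\kappa^{1-p}+o(1).$$
By (2.2) and (5.3), the squared Hellinger error of the two processes is $\lesssim\eta+\kappa^{-2s}+\kappa^{1-p}+o(1)$.

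In both cases the error falls below $\epsilon$, uniformly over the class, if we take first $\eta$ small, then $\kappa$ large and then $n$ large. ∎

**Remark 2.** Heuristically, the exponent can be read off from a single cell. Weights above $n^{1/(2(p-1))}$ carry trial probability $O(n^{-1/2})$ and can be ignored. An observed patient with that weight stands for $n^{1+1/(2(p-1))}/m$ trial patients. This number must not exceed the standard deviation $\sqrt{n/K}$ of a cell count, where $K=n^{\min(1,1/(2s))}$. The requirement is exactly $m\ge n^{\gamma_0}$.

## 6. The square-root condition

Condition (A4) says more than that the weights are square-integrable. A large treatment factor in (2.1) can only come from a time at which $\tilde\lambda^A$ is small. In an additive model, the patients treated at such times may be left out, provided that enough others remain. The outcome therefore depends on whether positivity holds uniformly or, as in [13], only pointwise.

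**Theorem 4.** *Let $s\ge0$, $\theta>0$ and $0<\epsilon<1$.*

1. *For the class defined by (A1), (A2) and (A4), we have $m(n,\epsilon)\asymp n$.*
2. *For the class defined by (A1), (A4) and the condition $y_0,y_1>0$ on $[0,1]$, we have $m(n,\epsilon)\asymp n^2$.*

**Proof.** (1) The lower bound is the linear bound in the proof of Theorem 1. For the upper bound, note that $|\tilde\lambda-\lambda|\le\theta\sqrt\lambda$ implies
$$\lambda\le2\tilde\lambda+\theta^2\qquad\text{and}\qquad\tilde\lambda/\lambda\le2+\theta^2/\tilde\lambda.\tag{6.1}$$
Let $I_t$ indicate that $\int_{-1}^t(\tilde\lambda^A+\tilde\lambda^C)\,du\le8G$ and that treatment has not started before $t$ at a time when $\tilde\lambda^A<1/(8G)$. This process is $\mathcal H_t$-predictable.

The integral has $\tilde P$-mean at most 2, since $A$ and $C$ jump at most once. The time interval has length 2. Each of the two requirements thus fails with $\tilde P$-probability at most $1/(4G)$, and $\tilde E[I_tY^a_t]\ge1/(2G)$. By (2.1) and (6.1),
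$$R_{t-}I_tY^a_t\le(2+8G\theta^2)\,e^{8G+4\theta^2}.$$

Now repeat the proof of Theorem 3 with ordinary thinning, as in the case $s\le1/2$. Take $m=\lceil\kappa n\rceil$ and $\bar p=2$, replace $Y^a$ by $IY^a$, and clip the pilot estimate to $[1/(2G),1]$. The first identity in (5.2) still holds, because $I$ is $\mathcal H_t$-predictable. The marks $x$ are now bounded, so $x\le M$ and $\alpha_a^*=\bar\alpha_a$ when $\kappa$ is large. The error is then below $\epsilon$ for suitable $\eta$ and $\kappa$.

(2) The upper bound is ordinary truncated rejection sampling, as in [3]. By (A4), $d\langle R\rangle_t\le2\theta^2R_{t-}^2\,dt$. Localization and Gronwall's inequality give $E[R_1^2]\le e^{4\theta^2}$.

Accept each observed record with probability $\min(1,R_1/M)$, where $M=\kappa n$. An accepted record is within total variation distance $E(R_1-M)^+\le e^{4\theta^2}/M$ of a trial record. The acceptance probability is at least $1/(2M)$ for large $n$. Hence $\lceil4\kappa n^2\rceil$ observations give $n$ acceptances with probability $1-o(1)$, and the error is at most $e^{4\theta^2}/\kappa+o(1)$.

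For the lower bound, choose $J$ and $\eta$ with $1-2\eta-1/J>\epsilon$. Let $L_0$ be binary with mean $\delta=\kappa/n$, and put $d=\min(1,\theta^2)$. There is no censoring. Treatment starts only in the run-in period, at rate $d$ if $L_0=1$ and at rate $d\delta^2$ if $L_0=0$.

During the run-in period, the proportion with $L_0=1$ among the untreated is at most $\delta$. So $|\tilde\lambda^A-\lambda^A|$ is at most $d$ in the first group and at most $d\delta$ in the second. In both groups it is at most $\theta\sqrt{\lambda^A}$, which is (A4).

In model $j\le J$, the treated patients with $L_0=0$ have event hazard $1+j/J$, and all others have hazard 1. The marginal hazards are those of mixtures of exponential laws with rates in $[1,2]$. So (A1) holds and $y_0,y_1>0$.

A trial patient is treated with probability at least $d\delta/2$. With probability $1-O(1/\kappa)$, the trial thus has at least $d\kappa/4$ treated patients. Each survives with probability $(1-\delta)e^{-1-j/J}+\delta e^{-1}$. For large $\kappa$ and $n$, their survival fraction identifies $j$ with probability at least $1-\eta$.

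The observational samples can be coupled so that they differ only if somebody with $L_0=0$ is treated. This has probability at most $m\delta^2$. By Lemma 1, $m(n,\epsilon)>\eta n^2/\kappa^2$. ∎

**Remark 3.** Part (1) needs $\theta$ to be fixed. In the main example of Theorem 1, an untreated patient has $1\le\tilde\lambda^A\le1+\delta\log M$ during the run-in period. That example therefore satisfies (A4) with $\theta=\sqrt{\log M}=O(\sqrt{\log n})$.

## 7. Concluding remarks

A bound on the variance of the weights makes weighted averages of bounded quantities converge as fast as in a trial of size $m$. We have seen that it does not make the observational study worth such a trial. Under (A1) and (A2), the worst-case loss with square-integrable weights is a power of $m$ at every finite smoothness. It disappears under the square-root condition of [13], or under a $p$th moment bound with $1/(p-1)+1/(2s)\le1$.

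The lower bounds hold even though the strategies are known, so they also apply when the weights must be estimated. The upper bounds use the true weights, and Theorem 3 and Theorem 4(1) rely on the run-in period. We have not determined the leading constants, nor what further loss estimated weights would cause.
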